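# The Bayes regret of truthful bandit mechanisms with private contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear bandit game with private contexts, each arriving agent sees the public history and may misreport her context to avoid exploration. The known logarithmic guarantees concern two contexts and a fixed parameter, and leave open what truthfulness costs under the prior. We determine the optimal Bayes regret of truthful mechanisms for every number of arms, every finite set of context directions, and every nondegenerate Gaussian prior that is independent across arms. With four or more arms it is $\Theta(\ln^2T)$, as with public contexts. With three arms it rises to $\Theta(\ln^3T)$ exactly when there are at least three contexts. With two arms it is polynomial, unless there is a single context or the contexts are diverse enough for greedy learning. The rate is then $T^{2/9}$, up to logarithmic factors, for two contexts and $\Theta(T^{1/3})$ for three or more. Our mechanisms use a small probability of an inferior arm as a substitute for money, and collect samples in advance while the posterior makes them free of incentive cost.

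## 1 Introduction

A hospital running an adaptive trial often has to ask patients for the covariates on which it bases treatment. A patient who knows the interim results may then describe herself as someone on whom the hospital has stopped experimenting. Hu and Duan [1] model this as a Bayesian linear bandit game with private contexts and a public history. They show that Thompson sampling can be manipulated, repair it by a linear program, and give $O(\ln T)$ regret bounds for two contexts at each fixed parameter.

However, these bounds diverge as two arms approach a tie, and near ties determine the regret under the prior. It is remarked in [1, Section 5] that averaging over the prior preserves the order of regret. We show that it does not, for any truthful mechanism. This leaves the basic question of the model: how much expected welfare is lost because contexts must be elicited?

Our contributions are the following.

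- We classify the optimal truthful Bayes regret into five rates: $\ln T$, $\ln^2T$, $\ln^3T$, $T^{2/9}$ and $T^{1/3}$ (Theorem 2.2). The bounds match up to constants, except for a polylogarithmic factor at $T^{2/9}$. Adding arms can reduce the optimal regret from polynomial to polylogarithmic.
- We construct a truthful menu that assigns any chosen arm to any chosen context. Its cost to the other contexts is governed by the ratio of that arm's posterior gap to the chosen context's posterior spread. A small spread requires all arms to be nearly tied, which explains the role of the number of arms.
- We show that the system can gain polynomially by controlling the order in which agents learn. With two contexts, it can oversample an arm while that arm happens to look best. Our lower bounds cover all such strategies, and show that a third context removes the gain.

### 1.1 Related work

For ordinary bandits, Lai [2] identified the $\ln^2T$ order of the Bayes regret, and Atsidakou et al. [3] gave finite-time upper bounds. Bastani et al. [4] showed that greedy learning has logarithmic regret with two arms under covariate diversity. Our $\ln^2T$ lower bound and our $\ln T$ case adapt these results. The exponent $1/3$ is familiar from Chernoff's sequential test with a fixed cost per observation [5]. Here that cost arises from incentives and can sometimes be avoided.

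Incentivized exploration [6, 7], including its versions with private types [8, 9], obtains compliance by withholding the history. In our setting the history is public and the system enforces lotteries. Truthfulness raises worst-case regret in deterministic pay-per-click auctions [10], and strategic contexts are studied in [11]. In both cases the strategic parties are the arms. Our use of an inferior arm is a form of money burning [12], and our first mechanism follows the schedule of successive elimination [13]. We know of no earlier lower bound that applies to all truthful mechanisms in the game of [1] and exceeds the public-context Bayes rate.

## 2 Problem formulation

We use the model of [1]. There are $K\ge2$ arms with independent parameters $\theta_k\sim\mathcal N(\mu_k,V_k)$, where $V_k\succ0$. The context set $\mathcal X\subset\mathbb R^d$ consists of $N$ nonzero vectors, none a positive multiple of another. Distinct unit vectors are an example. By projecting, we assume that $\mathcal X$ spans $\mathbb R^d$.

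Contexts $x_1,\dots,x_T$ arrive independently, with probabilities $\beta_x>0$. Arm $k$ gives context $x$ the reward $v_{x,k}=x^\top\theta_k$ plus independent $\mathcal N(0,1)$ noise. The history $\mathcal F_t$ before round $t$ is public, and $u_{x,k}=\mathbb E[v_{x,k}\mid\mathcal F_t]$ is the posterior mean. We usually suppress $t$. A mechanism knows $T$ and uses the history to post a lottery $q(x)$ over arms for each report $x$.

**Definition 2.1.** A mechanism is *truthful* if, after every history,
$$u_x^\top q(x)\ge u_x^\top q(y)\qquad\text{for all }x,y\in\mathcal X .$$

Agents report truthfully to such a mechanism. If $a_t$ is the arm drawn in round $t$, put
$$\mathrm{Reg}=\sum_{t\le T}\Big(\max_kv_{x_t,k}-v_{x_t,a_t}\Big),\qquad \mathrm{BR}=\mathbb E[\mathrm{Reg}],$$
where the expectation includes the prior. Let $\mathrm{BR}^*(T)$ be the infimum of $\mathrm{BR}$ over truthful mechanisms.

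Call $\mathcal X$ *diverse* if $\{y\in\mathcal X:z^\top y>0\}$ spans $\mathbb R^d$ for every $z$ that is orthogonal to no context. This is a finite version of the condition in [4]. Contexts with nonnegative coordinates are never diverse.

**Theorem 2.2.** *For every fixed instance, $\mathrm{BR}^*(T)$ has the following order as $T\to\infty$.*

| | $N=1$ | $N=2$ | $N\ge3$ |
|---|---|---|---|
| $K=2$, diverse | does not occur | $\ln T$ | $\ln T$ |
| $K=2$, not diverse | $\ln^2T$ | $T^{2/9}$ | $T^{1/3}$ |
| $K=3$ | $\ln^2T$ | $\ln^2T$ | $\ln^3T$ |
| $K\ge4$ | $\ln^2T$ | $\ln^2T$ | $\ln^2T$ |

*The entry $T^{2/9}$ means $cT^{2/9}\le \mathrm{BR}^*(T)\le T^{2/9}(\ln T)^{C}$. All other entries are tight up to constant factors.*

Section 3 proves the lower bounds. Sections 4 to 6 prove the upper bounds.

**Notation.** Let $L=\ln T$, with $T$ large. The constants $c,C$ and those in $\lesssim$ may depend on the instance, but not on $T$ or the mechanism. The symbol $\tilde O$ also hides powers of $L$.

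The *gap* of arm $k$ for $x$ is $\max_jv_{x,j}-v_{x,k}$, and $\Delta_x$ is the gap of the second-best arm. The *spread* is $\sigma_x=\max_kv_{x,k}-\min_kv_{x,k}$. The posterior gap and the posterior spread $\hat\sigma_x$ are defined with $u$ in place of $v$. A *favorite* of $x$ is an arm maximizing $u_{x,k}$.

We build the probability space from four independent parts: $\theta$, the arrivals, the coins for the lotteries, and a table of noises. The $i$-th pull of arm $k$ by context $x$ has noise $\xi_{x,k}(i)$, and $S_{x,k}(n)=\sum_{i\le n}\xi_{x,k}(i)$. Let $n_{x,k}$ be the current number of such pulls and $s_{x,k}^2$ the posterior variance of $v_{x,k}$. Then
$$s_{x,k}^2\le 1/n_{x,k},\qquad\text{and}\qquad s_{x,k}^2\lesssim1/n\ \text{ if }x\in\operatorname{span}\{y:n_{y,k}\ge n\}.\tag{1}$$

Put $w(n)=C_0\sqrt{L/\max(n,1)}$. Let $\mathcal G$ be the event that $\|\theta\|\le C_0\sqrt L$ and that $|u_{x,k}-v_{x,k}|\le w(n_{x,k})$ for all $x,k$ in all rounds. Posteriors are Gaussian, so $\mathbb P(\mathcal G^c)\le T^{-4}$ for a large constant $C_0$.

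**Lemma 2.3.** *(a) In every round,*
$$|u_{x,k}-v_{x,k}|\lesssim s_{x,k}^2(1+\|\theta\|)+\sum_y|S_{y,k}(n_{y,k})|\min\{s_{x,k}^2,1/n_{y,k}\}.$$

*(b) Suppose $\mathcal X=\{x,y\}$ is linearly independent. Let $U_k(n)$ be the conditional mean of $v_{x,k}$ given $v_{y,k}$ and the first $n$ rewards of the pair $(x,k)$. On $\mathcal G$, if $n=n_{x,k}\ge1$, then $u_{x,k}$ is within $C\sqrt L/n$ of both $U_k(n)$ and $v_{x,k}+S_{x,k}(n)/n$.*

The proof is in Appendix A.

## 3 Performance limits of truthful mechanisms

### 3.1 The cost and the necessity of exploration

The first lemma charges one context's exploration to another context.

**Lemma 3.1.** *Let $\Theta$ be a set of parameters on which arm $i$ is best for $y$ and $\Delta_y\ge\gamma$. Fix $r>0$, and let $Z$ count the pulls of arm $j$ by $x$ made while $i$ is a favorite of $x$ and $u_{x,i}-u_{x,j}\ge r\hat\sigma_x>0$. Every truthful mechanism satisfies*
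$$\mathbb E[\mathrm{Reg};\theta\in\Theta]\ge\gamma\beta_y\,r\,\mathbb E[Z;\theta\in\Theta].$$

*Proof.* In a round with these posterior means, truthfulness gives
$$u_{x,i}-q_j(x)(u_{x,i}-u_{x,j})\ge u_x^\top q(x)\ge u_x^\top q(y)\ge u_{x,i}-\hat\sigma_x(1-q_i(y)).$$
Hence $1-q_i(y)\ge rq_j(x)$. Given $\theta\in\Theta$ and the history, the round has expected regret at least $\gamma\beta_yrq_j(x)$. It contributes to $Z$ with probability at most $q_j(x)$. ∎

We change measure by an explicit map. The *shift* with data $(k,h,\delta,n)$, where $|\delta|\le1$, adds $\delta h$ to $\theta_k$ and subtracts $\delta y^\top h$ from $\xi_{y,k}(i)$ for every $y$ and $i\le n$. It preserves the run until a context with $y^\top h\neq0$ makes its $(n+1)$-st pull of $k$.

Suppose that on an event $E$ the norm $\|\theta\|$ is bounded by a constant and $|S_{y,k}(n)|\le B$ for all $y$. Then the shifted event $E'$ satisfies
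$$\mathbb P(E')\ge c\,e^{-C(|\delta|B+\delta^2n)}\,\mathbb P(E).\tag{2}$$
Indeed, the prior density changes by a bounded factor, and the noise density is multiplied by
$$\prod_y\exp\big(\delta y^\top h\,S_{y,k}(n)-n(\delta y^\top h)^2/2\big).$$
We use only finitely many vectors $h$.

Say that arrivals are *regular at $t$* if each $y$ arrives at least $\beta_yt/2$ times in the first $t$ rounds.

**Lemma 3.2.** *Let $t\le T$, $n\le\beta_xt/4$ and $0<\delta\le1/2$. Suppose that on $E$:*

- *$\|\theta\|$ is bounded by a constant, and arrivals are regular at $t$;*
- *arm $k$ has gap at most $\delta$ for $x$, and $|S_{y,k}(n)|\le B$ for all $y$;*
- *$x$ is not in the span of the contexts that pull $k$ more than $n$ times in the first $t$ rounds.*

*Then $\mathbb P(E)\le C\,\mathrm{BR}\cdot e^{C(\delta B+\delta^2n)}/(\delta t)$.*

*Proof.* Split $E$ according to the set $Y$ of contexts in the last condition. Choose $h\perp Y$ with $x^\top h=1$, and apply the shift $(k,h,2\delta,n)$. The first $t$ rounds are unchanged. Arm $k$ is now best for $x$ by at least $\delta$, but $x$ pulls it at most $n$ times in those rounds. Thus $\mathrm{Reg}\ge\delta\beta_xt/4$ on the shifted event, and (2) gives the claim. ∎

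Call arm $k$ *$\varepsilon$-tame* if $|S_{y,k}(n)|\le A(1/\varepsilon+n\varepsilon)$ for all $y$ and $n$. By the exponential martingale inequality, this fails with probability at most $2Ne^{-2A^2}$. Fix $A$ so that this is below $1/10$.

**Proposition 3.3.** *Even with public contexts, $\mathrm{BR}\gtrsim L$ if $K=2$, and $\mathrm{BR}\gtrsim L^2$ if $K\ge3$ or $N=1$.*

*Proof.* For $K=2$, reveal in round $t$ the first $t$ rewards of every context–arm pair. The posterior standard deviation of $v_{x,1}-v_{x,2}$ is then of order $t^{-1/2}$. Its posterior mean is within $t^{-1/2}$ of zero with probability $\gtrsim t^{-1/2}$. So round $t$ costs $\gtrsim1/t$.

For the second claim, assume $\mathrm{BR}\le L^2$. Fix $x$ and a vector $z\perp x$ orthogonal to no context off the line $\mathbb Rx$. Take $\theta_1=z$, $\theta_2=0$ and $\theta_k=-z-\zeta x$ for $k\ge3$, with $\zeta>0$ small. On a small ball $O$ around this parameter, arms 1 and 2 are the top two arms for $x$. For every other context, the gap of arm 2 is bounded below.

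Let $\varepsilon\in[T^{-1/10},T^{-1/20}]$ be a power of two, and let $n=\lceil\kappa L/\varepsilon^2\rceil$. Consider the event that $\theta\in O$, $v_{x,1}-v_{x,2}\in[\varepsilon,2\varepsilon)$, arm 2 is $\varepsilon$-tame, and arrivals are regular at $T$. It has probability $\gtrsim\varepsilon$.

For a small constant $\kappa$, Lemma 3.2 shows that the part on which no context pulls arm 2 more than $n$ times has probability $o(\varepsilon)$. On the rest, $\mathrm{Reg}\ge n\varepsilon$. So each of $\gtrsim L$ disjoint events contributes $\gtrsim L$. ∎

### 3.2 Three or more contexts

Consider a context $x$ and a parameter $\theta^\circ$ with $x^\top\theta^\circ_k=0$ for all $k$. Suppose every context off the line $\mathbb Rx$ has a unique best arm, and let $Y_k$ be the set of those whose best arm is $k$. We call $(x,\theta^\circ)$ a *hard tie* if one of the following holds:

- **(H1)** $x\in\operatorname{span}Y_1$ and $x\notin\operatorname{span}Y_2$;
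- **(H2)** $Y_1$ and $Y_2$ are nonempty, and $x$ lies in the span of neither.

For $K=2$ we also require that $x$ be the only context on its line.

**Lemma 3.4.** *Let $N\ge3$. A hard tie exists if $K=3$, or if $K=2$ and $\mathcal X$ is not diverse.*

The proof is in Appendix B.

**Theorem 3.5.** *If a hard tie exists, then $\mathrm{BR}^*\gtrsim T^{1/3}$ for $K=2$ and $\mathrm{BR}^*\gtrsim L^3$ for $K=3$.*

*Proof.* Write $v_k,u_k,s_k$ for the quantities of context $x$. Let $O$ be a ball around $\theta^\circ$ on which every off-line context $y$ keeps its best arm and has $\Delta_y\ge\gamma>0$.

- For $K=2$, suppose that $\mathrm{BR}=o(T^{1/3})$ along a sequence of horizons. Put $\varepsilon=p=T^{-1/3}$.
- For $K=3$, assume $\mathrm{BR}\le L^3$. Take powers of two $\varepsilon\in[T^{-1/10},T^{-1/20}]$ and $\sigma\in[T^{-1/60},T^{-1/120}]$. Put $p=\varepsilon\sigma$ and $\sigma'=\sigma L^{-1/4}$.

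Let $n_0=\lceil\varepsilon^{-2}\rceil$. Let $n_1=4Mn_0$ if $K=2$, and $n_1=\lceil\kappa L\rceil n_0$ if $K=3$. The large integer $M$ is chosen first and the small constant $\kappa$ second.

*Step 1: make the less explored arm the worse one.* Let $E$ be the event that $\theta$ lies in the concentric ball of half the radius, $|v_1-v_2|\le\varepsilon$, arms 1 and 2 are $\varepsilon$-tame, and arrivals are regular at $n_0$ and $T$. For $K=3$, also require that $v_1-v_3\in[\sigma,2\sigma]$ and that arm 3 is $\sigma'$-tame. Then $\mathbb P(E)\gtrsim p$.

An *outside pull* of arm $k$ is a pull by a context not in $Y_k$. Under (H1), set $(i,j)=(1,2)$. Under (H2), choose $\{i,j\}=\{1,2\}$ so that the following holds on at least half of $E$, and restrict $E$ to that part:
$$\text{arm }j\text{ does not reach }n_0\text{ outside pulls before arm }i\text{ does.}\tag{3}$$

Choose $h\perp Y_j$ with $x^\top h=1$. Let $E'$ be the image of $E$ under the shift $(j,h,-M\varepsilon,n_0)$. By (2), $\mathbb P(E')\ge c_Mp$. The shift preserves the run through the $n_0$-th outside pull of $j$, so it preserves (3). On $E'$ we have $\theta\in O$ and
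$$(M-1)\varepsilon\le v_i-v_j\le(M+1)\varepsilon,\qquad |S_{y,j}(n)|\le A(1/\varepsilon+n\varepsilon)+CM/\varepsilon .\tag{4}$$

*Step 2: discard three parts of $E'$, each of probability $o(p)$.*

(a) Discard the part on which off-line contexts make at least $n_0\min_y\beta_y/4$ suboptimal pulls, or a context opposite to $x$ pulls $j$ at least $n_0$ times. There $\mathrm{Reg}\gtrsim n_0$ if $K=2$, and $\mathrm{Reg}\gtrsim\sigma n_0$ if $K=3$. Markov's inequality gives probability $o(p)$. For $K=3$ this uses $\varepsilon/\sigma^2\le T^{-1/60}$.

(b) Discard the part on which $x$ is not in the span of the contexts that pull $j$ more than $n_1$ times. Lemma 3.2 with $t=T$ and $\delta=(M+1)\varepsilon$ bounds its probability by $C\,\mathrm{BR}\cdot e^{C_Mn_1/n_0}/(T\varepsilon)$. This is $o(p)$ in both cases, provided $\kappa$ is small.

(c) For $K=3$, discard the part on which $x$ is not in the span of the contexts that pull arm 3 more than $\lceil\sigma'^{-2}\rceil$ times in the first $n_0$ rounds. Lemma 3.2 with $t=n_0$ and $\delta=3\sigma$ bounds its probability by $CL^3e^{C\sqrt L}/(\sigma n_0)=o(p)$.

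*Step 3: locate the posterior means.* Work on the remaining event. By (a), every context that pulls $j$ more than $n_1$ times lies in $Y_j\cup\{x\}$. Since $x\notin\operatorname{span}Y_j$, (b) shows that $x$ itself does so. At least $n_1/2$ of these pulls occur with $n_{x,j}\ge2Mn_0$. Consider any one of them.

At that time $s_j^2\le\varepsilon^2/M$. We also have $s_i^2\lesssim\varepsilon^2$ by (1), for the following reasons:

- Under (H1), regularity and (a) give every context in $Y_1$ at least $cn_0$ pulls of arm 1.
- Under (H2), (3) and (a) give at least $n_0/2$ pulls of arm $i$ by contexts on the line of $x$.

Lemma 2.3(a), tameness and (4) now give $|u_i-v_i|\le C_1\varepsilon$ and $|u_j-v_j|\le C_1\varepsilon$. The constant $C_1$ does not depend on $M$, because the term $CM/\varepsilon$ in (4) is multiplied by at most $\varepsilon^2/M$. Choose $M\ge2C_1+2$. Then $u_i-u_j\ge\varepsilon$.

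For $K=3$, (c), (1) and Lemma 2.3(a) give $|u_3-v_3|\lesssim\sigma'=o(\sigma)$. Hence $i$ is the favorite of $x$ and $\hat\sigma_x\le3\sigma$.

*Step 4: charge the pulls.* Let $\Theta$ be the set of $\theta\in O$ with $(M-1)\varepsilon\le|v_1-v_2|\le(M+1)\varepsilon$ and, for $K=3$, $\sigma/2\le v_1-v_3\le3\sigma$. Apply Lemma 3.1 with any $y\in Y_i$, taking $r=1$ for $K=2$ and $r=\varepsilon/(3\sigma)$ for $K=3$. This gives
$$\mathbb E[\mathrm{Reg};\theta\in\Theta]\gtrsim rn_1p .$$

For $K=2$ the right side has order $T^{1/3}$, a contradiction. For $K=3$ it has order $L$. There are $\gtrsim L^2$ pairs $(\varepsilon,\sigma)$, and each parameter belongs to boundedly many of the sets $\Theta$. Summing gives $\mathrm{BR}\gtrsim L^3$. ∎

### 3.3 Two contexts

Two contexts are either opposite, and then diverse, or linearly independent.

**Theorem 3.6.** *If $K=2$ and $\mathcal X=\{x,y\}$ is linearly independent, then $\mathrm{BR}^*\gtrsim T^{2/9}$.*

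*Proof.* Suppose that $\mathrm{BR}=o(T^{2/9})$ along a sequence of horizons. Put
$$\varepsilon_0=T^{-2/9},\qquad\varepsilon=T^{-1/3},\qquad n_0=\lceil\varepsilon_0^{-2}\rceil,\qquad n_1=\lceil\varepsilon^{-2}\rceil .$$
Write $v_k=v_{x,k}$ and $U=U_1$. Let $\mathcal H$ be generated by $\theta_2$, $v_{y,1}$, the arrivals, the coins, the first $n_0$ rewards of $(x,1)$, and all noises of the other three pairs.

Let $E\in\mathcal H$ be the event that arm 2 is $\varepsilon$-tame, arrivals are regular at $T$, and
$$v_{y,1}\in[2,3],\qquad v_{y,2},v_2\in[0,1],\qquad U(n_0)-v_2\in[\varepsilon_0,2\varepsilon_0].$$
Given $v_{y,1}$, the variable $U(n_0)$ is Gaussian with variance of constant order. So $\mathbb P(E)\gtrsim\varepsilon_0$.

*Oversampling arm 2 is too expensive.* Let $Q\in\mathcal H$ be the event that $x$ reaches $n_1$ pulls of arm 2 before it reaches $n_0$ pulls of arm 1. On $E\cap Q$,
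$$\mathbb E[\mathrm{Reg}\mid\mathcal H]\ge n_1\mathbb E[v_1-v_2\mid\mathcal H]\ge n_1\varepsilon_0 .$$
Therefore $\mathbb P(E\cap Q)=o(\varepsilon_0)$.

*The posterior may never favor arm 2 again.* For a large constant $M$, let $W$ be the event that $U(n)\ge v_2+M\varepsilon$ for all $n\ge n_0$ and that $v_1\le v_2+2M\varepsilon$.

Given $\mathcal H$, the sequence $(U(n))_{n\ge n_0}$ is a Gaussian martingale with limit $v_1$. It is thus a Brownian motion observed at deterministic times in an interval of length $s^2\asymp\varepsilon_0^2$. On $E$ it starts at a height $a\asymp\varepsilon_0$ above the barrier $v_2+M\varepsilon$. By reflection, the density of avoiding the barrier and ending at height $z\in(0,M\varepsilon)$ is
$$\frac{e^{-(z-a)^2/2s^2}}{\sqrt{2\pi}\,s}\big(1-e^{-2az/s^2}\big)\gtrsim \frac z{\varepsilon_0^2}.$$
So the event $(E\setminus Q)\cap W$ has probability $\gtrsim\varepsilon^2/\varepsilon_0=T^{-4/9}$.

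*Arm 2 must still be explored.* Lemma 3.2 with $\delta=2M\varepsilon$ shows that the part of this event on which $x$ pulls arm 2 at most $2n_1$ times has probability $\lesssim\mathrm{BR}/(T\varepsilon)=o(T^{-4/9})$. Discard that part and $\mathcal G^c$.

On the rest, consider the pulls numbered $n_1+1,\dots,2n_1$ of arm 2 by $x$. Each occurs with $n_{x,1}\ge n_0$. Lemma 2.3(b) gives $u_{x,1}\ge v_2+M\varepsilon-o(\varepsilon)$, and Lemma 2.3(a) gives $u_{x,2}\le v_2+C\varepsilon$ with $C$ independent of $M$. For large $M$, Lemma 3.1 applies with $r=1$. It yields $\mathrm{BR}\gtrsim n_1T^{-4/9}\ge T^{2/9}$, a contradiction. ∎

## 4 Truthful screening mechanism

Suppose the system wants context $x$ to pull arm $j$. Let $b_y$ be a favorite of each $y\ne x$, let $\ell$ minimize $u_{x,\ell}$, and let $\bar u=\max_{y\ne x}u_{x,b_y}$. Set
$$r=\frac{\bar u-u_{x,j}}{\bar u-u_{x,\ell}}\quad\text{if }N\ge2\text{ and }\bar u>u_{x,j},\qquad r=0\quad\text{otherwise.}\tag{5}$$
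Let $e_k$ be the lottery that gives arm $k$ surely. To *target* $(x,j)$ means to post the menu
$$\{e_j\}\cup\{(1-r)e_{b_y}+re_\ell:y\neq x\},$$
assigning $e_j$ to report $x$ and a $u_y$-maximizing item to each other report $y$.

**Lemma 4.1.** *Targeting is truthful. Each $y\ne x$ loses at most $r\hat\sigma_y$ in posterior mean relative to her favorite, and $r\hat\sigma_x\le\max_ku_{x,k}-u_{x,j}$.*

*Proof.* Context $x$ values every other item at most $(1-r)\bar u+ru_{x,\ell}\le u_{x,j}$. Every other context receives her best item, which is at least as good for her as $(1-r)e_{b_y}+re_\ell$. The last claim holds because the ratio in (5) is nondecreasing in $\bar u$. ∎

Conditioning on the history shows that the expected regret of a targeting round is at most the expectation of
$$\mathbf 1\{x_t=x\}\,(\text{gap of }j\text{ for }x)+\sum_{y\ne x}\big[(\text{gap of }b_y\text{ for }y)+r\hat\sigma_y\big].\tag{6}$$
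We call (6) the *cost* of the round. It is nonnegative and has bounded second moment. Hence events of probability $O(T^{-4})$ contribute $O(1)$ in total, and we may bound costs on $\mathcal G$.

> **Mechanism 1 (screened elimination).** Initially every arm is active for every context. In stage $i=0,1,\dots$, do the following for the contexts that have at least two active arms.
> 1. For each such $x$ and each active arm $j$, target $(x,j)$ until $w(n_{x,j})\le2^{-i}$.
> 2. Then, for each such $x$, deactivate the arms whose posterior mean is more than $6\cdot2^{-i}$ below that of another active arm.
>
> Once every context has a single active arm, always assign each context her favorite.

## 5 Regret analysis under any number of contexts

**Theorem 5.1.** *Mechanism 1 is truthful. Its Bayes regret is $O(L^2)$ if $K\ge4$ or $d=1$, and $O(L^3)$ if $K=3$.*

*Proof.* Truthfulness follows from Lemma 4.1. Work on $\mathcal G$.

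A best arm is never deactivated. An arm deactivated in stage $i$ has gap above $4\cdot2^{-i}$, and from then on both it and the best arm have estimation error at most $2^{-i}$. Its posterior gap therefore stays above half its true gap. In particular favorites are always active, and there is no regret after the last stage.

Stage 0 lasts $O(L)$ rounds in expectation, each costing $O(\sqrt L)$. After it, $\hat\sigma_y\lesssim1+\|\theta\|$ for all $y$.

Consider stage $i\ge1$ and put $\varepsilon=2^{-(i-1)}$. If $x$ has at least two active arms, they have gaps at most $8\varepsilon$ and posterior gaps at most $10\varepsilon$. If the worst arm of $x$ is active, then $\sigma_x\le8\varepsilon$. Otherwise $\hat\sigma_x\ge\sigma_x/2$. In both cases, targeting $x$ has $r\le\min\{1,20\varepsilon/\sigma_x\}$. So each round of the stage costs at most a constant times
$$F_\varepsilon(\theta)=(1+\|\theta\|)\sum_x\mathbf 1\{\Delta_x\le8\varepsilon\}\min\{1,\varepsilon/\sigma_x\}.$$

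Fix $x$ and the identities of its top two arms. The $K-1$ differences between the first of these arms and the other arms form a nondegenerate Gaussian vector. One coordinate is confined to an interval of length $8\varepsilon$, and $\sigma_x$ dominates the other $K-2$. Hence
$$\mathbb EF_\varepsilon\lesssim\varepsilon\int_{\mathbb R^{K-2}}\min\{1,\varepsilon/\|z\|\}\,e^{-c\|z\|^2}dz\lesssim\begin{cases}\varepsilon^2,&K\ge4,\\ \varepsilon^2\ln(e/\varepsilon),&K=3.\end{cases}$$

If $d=1$, then $r\hat\sigma_y\lesssim r\hat\sigma_x\le10\varepsilon$. We may then replace $F_\varepsilon$ by $\varepsilon\sum_x\mathbf 1\{\Delta_x\le8\varepsilon\}$, whose mean is $O(\varepsilon^2)$ for every $K$.

Given $\theta$, the stage has expected length $O(L/\varepsilon^2)$. Only $O(L)$ stages begin by round $T$, and summing completes the proof. ∎

With public contexts the term $r\hat\sigma_y$ is absent, so the same proof gives $O(L^2)$ for every instance. Every larger rate in Theorem 2.2 is therefore caused by truthfulness.

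**Theorem 5.2.** *Let $K=2$. Then $\mathrm{BR}^*\lesssim T^{1/3}$. If $\mathcal X$ is diverse, then $\mathrm{BR}^*\lesssim L$.*

*Proof.* Put $g_x=v_{x,1}-v_{x,2}$. Let $n_*\asymp T^{2/3}$ be a power of two and let $z_n=(n_*/n)^{1/4}$.

For $n=1,2,4,\dots,n_*$, give everyone the uniform lottery until each context–arm pair has $n$ pulls. Let $\hat g_x(n)$ be the difference between the averages of the first $n$ rewards of $(x,1)$ and $(x,2)$. Stop if $n=n_*$, or if $|\hat g_x(n)|\ge z_n/\sqrt n$ for all $x$. Afterwards assign favorites. Both phases are truthful.

Given $\theta$ and the noise table, completing stage $n$ takes $O(n)$ rounds in expectation. The first phase therefore has regret at most a constant times
$$1+\sum_{n<n_*}n\sum_x\mathbb E\big[1+\|\theta\|;\,|\hat g_x(n)|<z_n/\sqrt n\big]\lesssim\sum_{n\le n_*}\sqrt n\,z_n\lesssim\sqrt{n_*},$$
where $n$ ranges over powers of two.

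In the second phase, assigning favorites is in expectation at least as good as following the signs of $\hat g_x$ at the stopping stage. The error $\eta=\hat g_x(n)-g_x$ is $\mathcal N(0,2/n)$ and independent of $g_x$. Stopping at $n<n_*$ with a wrong sign requires $|\eta|\ge\max\{|g_x|,z_n/\sqrt n\}$. Since $g_x$ has bounded density, this costs per round
$$\lesssim\mathbb E\big[\eta^2;|\eta|\ge z_n/\sqrt n\big]\lesssim z_n^{-8}/n=n/n_*^2 .$$
Stopping at $n_*$ costs $O(1/n_*)$ per round in the same way. The total is $O(\sqrt{n_*}+T/n_*)=O(T^{1/3})$.

If $\mathcal X$ is diverse, always assign favorites, breaking ties by a small generic perturbation of the posterior mean of $\theta_1-\theta_2$. In every round, the contexts assigned to each arm span $\mathbb R^d$. For each arm, some spanning set is used in at least $2^{-N}t$ of the first $t$ rounds. By Azuma's inequality and (1), the posterior standard deviation $s$ of $g_x$ in round $t$ is at most $\bar s=C/\sqrt t$, except with probability $Ce^{-ct}$.

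Let $m$ be the posterior mean of $g_x$. When $s\le\bar s$, the posterior regret at $x$ is at most $\bar se^{-m^2/2\bar s^2}$. Also
$$\mathbb P(|m|\le z,\ s\le\bar s)\le2\,\mathbb P(|g_x|\le z+\bar s)\lesssim z+\bar s .$$
Summing over the shells $|m|\in[j\bar s,(j+1)\bar s)$ shows that round $t$ costs $O(\bar s^2)=O(1/t)$. ∎

## 6 Regret analysis under two contexts

It remains to treat two linearly independent contexts with $K\in\{2,3\}$. Suppose $y$ is known to prefer arm $b$. By (5), context $x$ can always pull $b$ at no cost to $y$. She can pull another arm $a$ at no cost to $y$ whenever $u_{x,a}\ge u_{x,b}$. We use these periods to stock up on samples of $a$.

> **Mechanism 2 (advance sampling).** For $K=2$, set $\lambda=L^3$ and $R=T^{2/9}$. For $K=3$, set $\lambda=L$; the value of $R$ is set below.
>
> *Phase 1.* Give everyone the uniform lottery until all widths $w(n_{\cdot,k})$ are at most 1 and some context $y$ has an arm $b$ with
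> $$u_{y,b}-2w(n_{y,b})>u_{y,k}+2w(n_{y,k})\quad\text{for all }k\ne b.$$
> Let $x$ be the other context, whose subscript we now drop. Set $I=\{1,\dots,K\}\setminus\{b\}$.
>
> *Phase 2.* In each round:
> 1. If $|I|=2$ and the posterior means of its arms differ by $\hat g>6w(\min_{k\in I}n_k)$, remove the lower arm from $I$ and set $R=\hat g^{-1/2}$.
> 2. Let $a\in I$ have the fewest pulls, and put $m=n_a$, $n=n_b$. Target $(x,a)$ if one of the following holds, and $(x,b)$ otherwise:
>    - (i) $m<\lambda n$ and $u_b\le u_a+7w(m)$;
>    - (ii) $m\ge\lambda n$ and $u_b<u_a-2w(n)$;
>    - (iii) $|I|=1$, $m<R\lambda n$ and $u_b\le u_a$.
>
> Call the round *paid* if $a$ is targeted while $u_a<u_b$. If $K=2$ and a paid round with $m\ge T^{2/3}$ would occur, *quit*: assign $b$ to everyone from then on.

Only rule (i) produces paid rounds. Rule (iii) makes them rare, because a paid round then requires the estimate of $b$ to have stayed high for a long time. The following lemma, proved in Appendix C, quantifies this.

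**Lemma 6.1.** *Let $S$ be a standard Gaussian random walk and $1\le n_-\le n_+\le T$. Let $\pi$ be the probability that $S(n)\ge-\eta\sqrt n$ for all integers $n\in[n_-,n_+]$.*

*(a) For each fixed $\eta$ there is $\alpha\in(0,1/4)$ such that $\pi\lesssim(n_-/n_+)^{2\alpha}$.*

*(b) If $0\le\eta\lesssim1/L$, then $\pi\lesssim\sqrt{n_-/n_+}$.*

**Theorem 6.2.** *For two linearly independent contexts, Mechanism 2 is truthful. Its Bayes regret is $\tilde O(T^{2/9})$ if $K=2$ and $O(L^2)$ if $K=3$.*

*Proof.* Every round either uses a common lottery or targets a pair, so the mechanism is truthful. Work on $\mathcal G$. Outside a further event of probability $T^{-4}$, all counts at Phase 1 times $t\ge CL$ are at least $ct$.

*Step 1: Phase 1.* Let $G=\min\{1,\max(\Delta_x,\Delta_y)\}$. Phase 1 ends once all widths are below $G/6$, so it lasts at most $n_G=CL/G^2$ rounds. By linear independence, $\mathbb E[1+\|\theta\|;G\le z]\lesssim z^2$. The regret of Phase 1 is therefore
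$$\lesssim\mathbb E\big[(1+\|\theta\|)\min\{T,n_G\}\big]\lesssim L^2 .$$

Afterwards $b$ is the best arm of $y$ and remains her favorite, and $\hat\sigma_y\lesssim1+\|\theta\|$. By (6), it remains to bound the regret of $x$, the terms $r\hat\sigma_y$ in paid rounds, and the loss from quitting. There are finitely many labelings $(y,b)$, and we treat each separately.

For $K=3$, let $g$ be the absolute difference between the values for $x$ of the two arms other than $b$. While both remain in $I$, we have $g\le8w(m)$. After a removal, $R\asymp g^{-1/2}$, and the removed arm is worse than the retained one and stays at least $g/2$ below it in posterior mean. For both values of $K$, at instruction 2,
$$\max_{k\in I}v_k\le u_a+7w(m).\tag{7}$$

*Step 2: the regret of $x$ before quitting.* Let $\delta_k$ be the gap of arm $k$ for $x$.

Suppose $b$ is suboptimal and is targeted. If $m<\lambda n$, the failure of (i) and (7) give $\delta_b\le w(n)$. If $m\ge\lambda n$, the failure of (ii) and (7) give $\delta_b\le10w(n)$. In either case $n\lesssim L/\delta_b^2$.

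Suppose a suboptimal $a\in I$ is targeted. If the best arm is in $I$, then $\delta_a\le8w(m)$, so $m\lesssim L/\delta_a^2$. If $b$ is best, then (ii) cannot hold. So $u_b\le v_a+8w(m)$ and $m\le\bar R\lambda n$, where $\bar R=T^{2/9}$ for $K=2$ and $\bar R=1+Cg^{-1/2}$ for $K=3$. Hence either $w(m)\ge\delta_a/16$ or $u_b\le v_b-\delta_a/2$.

In the latter case Lemma 2.3(b) gives $n\le C\sqrt L/\delta_a+\nu$. Here $\nu$ is the last index with $|S(\nu)|\ge\nu\delta_a/4$, and $S=S_{x,b}$. The maximal inequality
$$\mathbb P\Big(\sup_{n'\ge n}|S(n')|/n'\ge z\Big)\le2e^{-nz^2/2}\tag{8}$$
gives $\mathbb E[\nu\mid\theta]\lesssim\delta_a^{-2}$.

Thus, given $\theta$, arm $a$ contributes at most
$$C\min\big\{T\delta_a,\ \delta_a+\bar R\lambda(\delta_a^{-1}+\sqrt L)\big\}$$
when $b$ is best. In the other cases, an arm of gap $\delta$ contributes at most $C\min\{T\delta,\delta+L/\delta\}$. Integrating against the Gaussian density of the arm differences gives $\tilde O(T^{2/9})$ for $K=2$. For $K=3$ it gives $O(L^2)$, since $g^{-1/2}$ is integrable at zero.

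*Step 3: what a paid round requires.* Fix $a\ne b$ and a power of two $M\le T$. Put $D=|v_b-v_a|$ and $\varepsilon=\sqrt{\lambda/M}$. Suppose that a paid round, or quitting, occurs with target $a$ and $M\le m<2M$. By (i), at that time
$$n>\varepsilon^{-2}\qquad\text{and}\qquad|u_b-v_a|\le8w(M).\tag{9}$$
Define
$$n_-=\begin{cases}\max\{n_G,\ L^3,\ 2\varepsilon^{-2}/R\},&K=2,\\ C\max\{n_G,\ g^{-2},\ \sqrt g\,\varepsilon^{-2}\},&K=3,\end{cases}$$
with $C$ large. For every integer $n'\in[n_-,\varepsilon^{-2}]$, arm $b$ was targeted in an earlier Phase 2 round with $n_b=n'$. In that round $a$ belonged to $I$, and the smallest count $m'$ in $I$ was below $2M$. There are two cases.

- If $m'<\lambda n'$, the failure of (i) and (7) give $u_b\ge v_a$.
- If $m'\ge\lambda n'$, then $|I|=1$. For $K=3$ this holds because $8w(m')<g$. Also $m'<2M\le R\lambda n'$. The failure of (iii) then gives $u_b>u_a\ge v_a-w(\lambda n')$.

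By Lemma 2.3(b), it follows that
$$\frac{S(n')}{\sqrt{n'}}\ge-C_0\sqrt{L/\lambda}-D\sqrt{n'}-C\sqrt{L/n'}\qquad\text{for all }n'\in[n_-,\varepsilon^{-2}].\tag{10}$$

Below we use only consequences of (9) and (10) that depend on $\theta$ and the noise table. Given these, the expected number of rounds with target $a$ and $M\le m<2M$ is at most $M/\beta_x$.

*Step 4: two arms.* By (9) and $\mathcal G$, we have $D\lesssim\sqrt L\,\varepsilon$. So (10) gives $S(n')\ge-(C/L)\sqrt{n'}$ on $[n_-,\varepsilon^{-2}/L^3]$. By Lemma 6.1(b), this has conditional probability
$$\tilde O\big(R^{-1/2}+\min\{1,\varepsilon/G\}\big)$$
given $\theta$. The bound is trivial if the interval is empty.

Now integrate over $\theta$, using $G\ge\min\{1,\Delta_y\}$. The probability of these necessary conditions, weighted by $1+\|\theta\|$, is
$$\tilde O\big(M^{-1/2}(R^{-1/2}+M^{-1/2})\big).$$
Paid rounds at a level $M\le T^{2/3}$ therefore cost $\tilde O(\sqrt{M/R}+1)=\tilde O(T^{2/9})$.

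Quitting occurs only at levels $M\ge T^{2/3}/2$, and loses at most $TD$. Its expected cost at such a level is
$$\tilde O\big(TM^{-1}(R^{-1/2}+M^{-1/2})\big)=\tilde O(T^{2/9}).$$
There are $O(L)$ levels, which proves the claim for $K=2$.

*Step 5: three arms.* The levels $M<L^2$ cost $O(L^2)$ in total. Let $M\ge L^2$, so that $L\varepsilon^2\le1$ and $w(M)=C_0\varepsilon$. Put $J=\max\{1,D/\varepsilon\}$.

By (9) and Lemma 2.3(b),
$$D\le C\varepsilon+\sup_{n\ge\varepsilon^{-2}}|S(n)|/n .$$
Given $\theta$, this has probability at most $Ce^{-cJ^2}$ by (8). By (10), $S(n')\ge-C\sqrt{n'}$ on $[n_-,(J\varepsilon)^{-2}]$. This has probability at most $C(n_-J^2\varepsilon^2)^{2\alpha}$ by Lemma 6.1(a).

Using the first bound and the geometric mean of the two, both conditions hold with probability at most
$$Ce^{-cD^2/\varepsilon^2}\min\{1,(n_-\varepsilon^2)^\alpha\}\lesssim e^{-cD^2/\varepsilon^2}\Big[(L\varepsilon^2/G^2)^\alpha+\min\{1,\varepsilon/g\}^{2\alpha}+g^{\alpha/2}\Big].\tag{11}$$

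A paid round at this level has $r\lesssim\min\{1,\varepsilon/g\}$. Indeed, if $|I|=2$ then $g\lesssim\varepsilon$. If $|I|=1$, the numerator in (5) is at most $7w(M)$ and the denominator is at least $g/2$.

Multiply (11) by $M(1+\|\theta\|)\min\{1,\varepsilon/g\}$ and integrate against the joint Gaussian density of the values of $x$ and $y$.

- The integral over $D$ contributes $O(\varepsilon)$.
- The integral over $g$ contributes $O(\varepsilon\ln(1/\varepsilon))$ for the first term in the bracket, and $O(\varepsilon)$ for each of the other two.
- The factor $G^{-2\alpha}\le1+\Delta_y^{-2\alpha}$ is integrable.

Since $M=L/\varepsilon^2$, the level costs at most
$$CL\big[1+(L\varepsilon^2)^\alpha\ln(1/\varepsilon)\big].$$
Summing over the powers of two $M\in[L^2,T]$ gives $O(L^2+L\ln L)=O(L^2)$. ∎

*Proof of Theorem 2.2.* The lower bounds follow from Proposition 3.3, Lemma 3.4 and Theorems 3.5 and 3.6. The upper bounds follow from Theorems 5.1, 5.2 and 6.2. Note that $d=1$ for a single context and for two opposite contexts. ∎

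## 7 Conclusion

We have classified the Bayes regret of truthful mechanisms in linear bandit games with private contexts. Eliciting contexts costs only a constant factor with four or more arms, at most a factor $\ln T$ with three arms, and typically a power of $T$ with two. The two-treatment trial is therefore the hardest case. Our results concern fixed Gaussian instances with finitely many contexts. We have not determined the leading constants, or whether the logarithmic factor in the $T^{2/9}$ upper bound can be removed.

## A Proof of Lemma 2.3

(a) The posterior precision of $\theta_k$ is $\Lambda=V_k^{-1}+\sum_yn_{y,k}yy^\top$, and
$$u_{x,k}-v_{x,k}=x^\top\Lambda^{-1}\Big(V_k^{-1}(\mu_k-\theta_k)+\sum_yy\,S_{y,k}(n_{y,k})\Big).\tag{12}$$

We use the determinant argument behind the boundedness of weighted least squares [14]. The matrix $\Lambda$ is a nonnegative combination of matrices $ff^\top$, with $f$ in a fixed finite set. By the Cauchy–Binet formula, its adjugate is a nonnegative combination of matrices $hh^\top$, where $h$ ranges over the generalized cross products of $d-1$ of these vectors. The same is therefore true of $\Lambda^{-1}$.

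There are finitely many pairs $(h,y)$ with $y\in\mathcal X$, so $\|hh^\top y\|\le C(h^\top y)^2$. Summing gives $\|\Lambda^{-1}y\|\le Cy^\top\Lambda^{-1}y=Cs_{y,k}^2$. Hence
$$\|\Lambda^{-1}x\|\lesssim s_{x,k}^2,\qquad|x^\top\Lambda^{-1}y|\lesssim\min\{s_{x,k}^2,1/n_{y,k}\}.$$
Substituting into (12) proves (a).

(b) Let $P$ and $(m_x,m_y)$ be the prior precision matrix and prior mean of $(v_{x,k},v_{y,k})$. The first normal equation for the posterior mean is
$$P_{11}(u_{x,k}-m_x)+P_{12}(u_{y,k}-m_y)+n(u_{x,k}-v_{x,k})=S_{x,k}(n).$$
On $\mathcal G$ the first two terms are $O(\sqrt L)$, which gives the comparison with the sample mean.

The value $U_k(n)$ solves the same equation with $v_{y,k}$ in place of $u_{y,k}$. Hence
$$|U_k(n)-u_{x,k}|=\frac{|P_{12}|\,|u_{y,k}-v_{y,k}|}{P_{11}+n}\lesssim\frac{\sqrt L}n .\qquad∎$$

## B Proof of Lemma 3.4

Given $x$, let $Y=\mathcal X\setminus\mathbb Rx$. Call $z$ *admissible* if $z\perp x$ and $z$ is orthogonal to no member of $Y$. Put $Y_\pm(z)=\{y\in Y:\pm z^\top y>0\}$. We use the following observation.

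(∗) *If $|Y|\ge2$ and $x\notin\operatorname{span}Y$, then some admissible $z$ has both $Y_+(z)$ and $Y_-(z)$ nonempty.*

Indeed, two members of $Y$ are not positive multiples of each other. So a nonempty open set of linear functionals on $\operatorname{span}Y$ gives them opposite signs. Choose a generic one and extend it so that it vanishes at $x$.

*Three arms.* A line contains at most two contexts and $N\ge3$, so some $x$ has $|Y|\ge2$. If $x\in\operatorname{span}Y_+(z)$ for some admissible $z$, then $\theta^\circ=(z,0,-z)$ satisfies (H1).

Otherwise no set $Y_\pm(z)$ has $x$ in its span. Take any admissible $z$. If one of its sides is empty, then $x\notin\operatorname{span}Y$, and by (∗) we can replace $z$ by one with both sides nonempty. Then $\theta^\circ=(z,-z,0)$ satisfies (H2).

*Two arms.* The span of $\{y\in\mathcal X:z^\top y>0\}$ is constant on each chamber of the arrangement of hyperplanes $y^\perp$. If it were the same for all chambers, it would contain every context and $\mathcal X$ would be diverse. So it differs between two adjacent chambers.

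Let $x^\perp$ be their common wall, and let $z$ lie in the relative interior of their common facet. Each of the two positive sets consists of $Y_+(z)$ together with the contexts on one of the two rays of $\mathbb Rx$. Since their spans differ, $x$ is the only context on its line and $x\notin\operatorname{span}Y_+(z)$.

If $x\in\operatorname{span}Y_-(z)$, then $\theta^\circ=(-z,z)$ satisfies (H1). Otherwise neither side has $x$ in its span. If a side is empty, apply (∗), noting that $|Y|=N-1\ge2$. In either case we obtain (H2). ∎

## C Proof of Lemma 6.1

(a) We use the Gaussian Hölder inequality [15, Theorem 1]. It states that if $(Z_i)$ is a centered Gaussian vector with unit variances and covariance at most $p$ times the identity, then $\mathbb E\prod_if_i(Z_i)\le\prod_i(\mathbb Ef_i(Z_i)^p)^{1/p}$ for nonnegative $f_i$.

Take $Z_i=S(4^i)/2^i$ for the indices with $4^i\in[n_-,n_+]$. Their covariances are $2^{-|i-j|}$, so $p=3$ is allowed. There are at least $\log_4(n_+/n_-)-1$ such indices. Each contributes the factor $\mathbb P(Z_i\ge-\eta)^{1/3}<1$, which proves (a).

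(b) For $z\ge0$, the classical estimate [16] gives
$$\mathbb P\big(z+S(k)\ge0\text{ for all }k\le n\big)\le C(1+z)/\sqrt n .$$
Conditioning on $S(\lceil n_-\rceil)$ shows that the probability $\pi_0$ for $\eta=0$ is $O(\sqrt{n_-/n_+})$.

We remove the moving boundary by a change of drift, as in [17]. The function $f(n)=\eta\sqrt n$ has energy
$$H=\sum_{n\le T}(f(n)-f(n-1))^2\le\eta^2(1+L)\lesssim1/L .$$
The likelihood ratio of $S+f$ with respect to $S$ has $q$-norm $e^{(q-1)H/2}$. Hölder's inequality with $q=L$ gives
$$\pi\le\pi_0^{1-1/L}e^{LH/2}\lesssim\sqrt{n_-/n_+},$$
where the last step uses $n_+/n_-\le T$. ∎
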